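\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}

\title{Reduction to a known covariance with logarithmically many curves
in multisample heteroscedastic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $N$ curves at $M$ points, with a common baseline signal and a Gaussian noise whose wavelet coefficients have arbitrary unknown variances. Learning the law of this noise takes $N\gg M$ curves. We show that $N\gg\log M$ curves suffice to act as if it were known. A small noise computed from the residuals is added to the average curve. Up to an error $\eps$ in total variation, the result is a Gaussian observation of the baseline with a known covariance, at most $1+\eta$ times that of the average. The coefficients may be correlated through an unknown autoregression on a given graph of degree $\Delta$, and then $\eta=O(\sqrt{(\Delta+\log(M/\eps))/N})$. Together with a lower bound, this shows that the covariance is asymptotically free, for all decision problems on the baseline, if and only if $N\gg\Delta+\log M$. In particular, the known-covariance minimax risk over a Besov class is then attained with its exact constant, uniformly over all variance profiles.
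\end{abstract}

{\bf keywords.-} functional mixed effects models; unknown covariance; comparison of experiments; minimax risk; Besov class

\section{Introduction}

Mass spectrometry and other high-throughput technologies produce samples of curves. Functional mixed effects models \citep{AS07} describe each curve as the sum of a baseline signal, an individual deviation and a measurement error. The resulting noise is heteroscedastic and correlated, and its covariance is unknown. The number $N$ of curves is usually far smaller than the number $M$ of sampling points.

\citet{GLP15} model this noise by giving each wavelet coefficient its own variance and neglecting the correlations. They insert empirical variances into a thresholding rule and bound its risk over Besov classes in terms of the largest variance. Worst-case rates for smooth baselines are given by \citet{CY11}. Much finer results are available when the covariance is known, both for estimation \citep{JS97,CR13} and for testing \citep{HJ10,CMS22}. One would like the replicates to give access to all such results. But the Kullback divergence between the law of the noise and its plug-in estimate is of order $M/N$, even for a diagonal covariance. The effect of plugging in is therefore studied one procedure at a time, as \citet{FHY07} do for multiple testing.

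In this work we remove the unknown covariance for all procedures at once. We turn the $N$ curves into a single Gaussian observation of the baseline whose covariance is \emph{known} and exceeds that of the average curve by a factor at most $1+\eta$. In the model of \citet{GLP15}, both $\eta$ and the error of the transformation tend to zero as soon as $N/\log M\to\infty$. For noise that is autoregressive on a graph of degree $\Delta$, the condition becomes $N/(\Delta+\log M)\to\infty$. We prove that this condition is necessary. The small inflation is essential, since with $\eta=0$ one needs $N/M\to\infty$. We also treat covariances with sparse or decaying extra-diagonal terms.

Several earlier constructions are related to ours. The two-stage procedure of \citet{S45} gives a Student-distributed error of known scale, but uses a random number of observations. \citet{C07} approximates regression experiments with an unknown smooth variance function, which remains a parameter of the limit. \citet{DN24} split Gaussian data of unknown covariance into pieces, whose covariances are still unknown. Structured covariances can be estimated in operator norm from few observations \citep{BL08}, but this does not control total variation. That one can sample from a law without learning it is the theme of Bernoulli factories \citep{NP05} and of sample amplification \citep{AG20}. To our knowledge, no reduction to a known covariance has been given when $N$ is logarithmic in the number of unknown variances.

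Section 2 describes the model and states the lower and upper bounds. Section 3 draws the consequences for estimation, for testing, and for nearly diagonal covariances. All proofs are in the Appendix.

\section{Regression model with unknown covariance and theoretical properties}

\subsection{Functional model}

The data are $Y_i(t_j)=\mu(t_j)+E_i(t_j)$ for $i=1,\ldots,N$, on a regular grid of $M=2^J$ points of $[0,1]$, with $M,N\ge2$. The $E_i$ are independent copies of a centered Gaussian process. After the discrete wavelet transform we have independent vectors
\begin{equation}\label{model}
d_i\sim\N(\beta,G),\qquad i=1,\ldots,N,
\end{equation}
where $\beta\in\rset^M$ is a linear function of $\mu$. An orthogonal transformation of the sample gives the average $d_\bullet\sim\N(\beta,G/N)$ and $N-1$ \emph{residuals} with law $\N(0,G)$, all independent.

We number the coefficients from $1$ to $M$ and give each index $k$ a known set of parents $P_k\subset\{1,\ldots,k-1\}$. Let $\Delta$ be the smallest integer such that each index has at most $\Delta$ parents and at most $\Delta$ children. For $\kappa\ge2$, the class $\G(P,\kappa)$ consists of the covariance matrices of the vectors $X$ defined by
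\begin{equation}\label{ar}
X_k=\sum_{l\in P_k}b_{kl}X_l+\sigma_k\xi_k,\qquad \sigma_k>0,\qquad \xi\sim\N(0,I),
\end{equation}
whose \emph{correlation} matrix has its eigenvalues in $[1/\kappa,\kappa]$. The $b_{kl}$ and $\sigma_k$ are unknown. No bound and no regularity is imposed on the variances.

The case $\Delta=0$ is the class of all diagonal covariances used by \citet{GLP15}. Letting each coefficient depend on its parent in the wavelet tree and on its left neighbour gives $\Delta\le3$. Independent blocks of size $b$ give $\Delta=b-1$. The choice of basis plays no role in this section, so time-varying autoregressive noise in the time domain is also covered.

We write $A\preceq B$ if $B-A$ is positive semidefinite, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Two random objects are \emph{within $\eps$} if their laws are at total variation distance at most $\eps$. Statistics and decision rules may be randomized.

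\subsection{Minimax approach}

A decision problem consists of a parameter set $\Theta$, a map $\theta\mapsto\beta(\theta)\in\rset^M$, a space of actions, and a loss $\mathcal L$ with values in $[0,1]$. Let $\R(S)$ be its minimax risk when one observes a vector with law $\N(\beta(\theta),S)$ and $S$ is known. By sufficiency, $\R(G/N)$ is the minimax risk of an oracle who observes the $N$ curves and knows $G$. Since one can always add noise, $S\preceq S'$ implies $\R(S)\le\R(S')$.

We say that $(\eta,\eps)\in[0,\infty)^2$ is \emph{attainable} on a class $\G$ if, for every decision problem, there is a rule $\delta$ such that
\begin{equation}\label{attain}
\sup_{\theta\in\Theta}\E_{\theta,G}\,\mathcal L\big(\theta,\delta(d_1,\ldots,d_N)\big)\le\R\big((1+\eta)G/N\big)+\eps\qquad\text{for all }G\in\G .
\end{equation}
Thus a single rule does as well, up to $\eps$, as an oracle who knows $G$ and has $N/(1+\eta)$ curves. The comparison is made at every $G$, and not only at the worst one. Along a sequence of models, the covariance is \emph{asymptotically free} if there are attainable pairs tending to $(0,0)$.

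\subsection{Lower bound for the price of the covariance}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that every pair $(\eta,\eps)$ attainable on $\G(P,\kappa)$ satisfies:
\begin{enumerate}
\item[(a)] $\eta+\eps\ge c\min\big\{1,\sqrt{(\Delta+\log M)/N}\big\}$;
\item[(b)] if $\eps\le1/20$, then $1+\eta\ge M^{1/(5N)}/40$;
\item[(c)] if $\eta=0$, then $\eps\ge c\min\big\{1,\sqrt{M/N}\big\}$.
\end{enumerate}
\end{theorem}

By (b), no bounded inflation is enough when $N=o(\log M)$. By (c), a comparison with the oracle at the same number of curves, as in the usual theory of asymptotic equivalence, requires $N\gg M$. Both obstructions are already present for diagonal covariances.

\subsection{Corrected average of the curves}

The residuals provide a matrix $A$ such that $G\preceq A\preceq(1+\eta)G$ with high probability. If we could draw $V\sim\N(0,A-G)$, then
\begin{equation}\label{ZS}
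Z=d_\bullet+V/\sqrt N\qquad\text{would be Gaussian with covariance}\qquad S=A/N,
\end{equation}
which is known. The difficulty is that $A-G$ is unknown, even in relative terms. We nevertheless draw $V$ from the residuals, in three steps. Write $G^{-1}=T^\top T$, where $T$ is the triangular matrix with $TX=\xi$ in (\ref{ar}).

\begin{enumerate}
\item Variables with law $\N(0,\sigma^2)$ are turned into a Poisson count, and then into a Gaussian variable with mean $1/\sigma$ and known variance. The error is exponentially small in $N$, so it can be summed over $M$ coefficients.
\item Combined with the regression of each coefficient on its parents, this gives an observation of the entries of $T$ in Gaussian white noise of known level.
\item This observation lets us multiply vectors by $T$ and $T^\top$ with exactly Gaussian errors. We use these products to apply a power series to a Gaussian vector. The series is chosen so that the total covariance, errors included, is $A-G$.
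\end{enumerate}

\subsection{Upper bound for the corrected average}

\begin{theorem}\label{upper}
There is a constant $C$, depending only on $\kappa$, with the following property. Let $0<\eps\le1/2$ and suppose that
\[
\eta:=C\sqrt{\frac{\Delta+\log(2M/\eps)}{N}}\le1 .
\]
Then there is a statistic $(S,Z)$ of the form (\ref{ZS}) such that:
\begin{enumerate}
\item[(i)] for every $\beta\in\rset^M$ and $G\in\G(P,\kappa)$, it is within $\eps$ of a pair $(S^*,Z^*)$ for which
\[
\frac GN\preceq S^*\preceq(1+\eta)\frac GN\quad\text{almost surely},\qquad Z^*\mid S^*\sim\N(\beta,S^*),
\]
and the law of $S^*$ does not depend on $\beta$;
\item[(ii)] the pair $(3\eta,2\eps)$ is attainable on $\G(P,\kappa)$, by rules based on $(S,Z)$.
\end{enumerate}
\end{theorem}

Take $\eps=1/N$. Then Theorems \ref{lower} and \ref{upper} give the same order for $\eta+\eps$ whenever $\log N=O(\Delta+\log M)$. Without any such restriction, they give the following criterion.

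\begin{corollary}\label{free}
For fixed $\kappa$, the covariance is asymptotically free on $\G(P,\kappa)$ if and only if $N/(\Delta+\log M)\to\infty$.
\end{corollary}

\section{Inference strategies}

\subsection{Estimation of the functional fixed effect}

Let $\alpha^*$ and $\beta^*_{jk}$ be the coefficients of $\mu$ in an orthonormal basis of continuous, compactly supported, periodized wavelets. For $p,q\ge1$ and $s>1/p$, the Besov class $\F=\F(s,p,q,L)$ is defined by
\[
|\alpha^*|+\Big(\sum_{j\ge0}2^{jq(s+1/2-1/p)}\|\beta^*_{j\cdot}\|_p^q\Big)^{1/q}\le L .
\]
Let $\R_{N,M}(\F,G)$ be the minimax risk over $\F$ for the squared $L^2$ loss when $G$ is known.

\begin{corollary}\label{besov}
There is a constant $C$, depending only on $(s,p,\kappa)$, such that if $N\ge C(\Delta+\log M)$, one estimator $\widehat\mu$ satisfies, for all $G\in\G(P,\kappa)$,
\[
\sup_{\mu\in\F}\E_{\mu,G}\|\widehat\mu-\mu\|_2^2\le\left(1+C\sqrt{\frac{\Delta+\log(MN)}{N}}\right)\R_{N,M}(\F,G).
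\]
\end{corollary}

There is no additive remainder and no condition on the variances. The estimator obtains whatever gain the oracle can draw from the location of the inter-individual variability or from its correlations. It applies a nearly minimax known-covariance rule to the corrected average, and is only as explicit as that rule.

\subsection{Testing and thresholding}

Part (i) of Theorem \ref{upper} holds at each $\beta$, so it also transfers levels, coverage probabilities and adaptive risk bounds. Consider the comparison of two groups of curves, a question raised at the end of \citet{GLP15}. Suppose the groups have sizes $N_1,N_2$, means $\beta_1,\beta_2$ and unrelated covariances $G_1,G_2\in\G(P,\kappa)$. Apply the theorem to each group, and let $\eta$ be the larger of the two inflations. Up to an error $2\eps$,
\[
Z_1-Z_2\mid S_1,S_2\ \sim\ \N(\beta_1-\beta_2,\,S_1+S_2),
\]
where $S_1+S_2$ lies between $\Sigma=G_1/N_1+G_2/N_2$ and $(1+\eta)\Sigma$. Any measurable family of known-covariance tests of level $\alpha$ thus gives a test of level $\alpha+2\eps$. Its power is at least the smallest known-covariance power over this range of matrices, minus $2\eps$.

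One can also remove the correlations. We have $S^*\preceq 2\kappa\,\diag(S^*)$, so we may add to $Z$ an independent noise with covariance $2\kappa\,\diag(S)-S$. Up to an error $\eps$, the coefficients are then conditionally independent, with known variances at most $4\kappa G_{kk}/N$. This is the setting of classical thresholding theory.

\subsection{Extra-diagonal terms}

Sparsity may be imposed on $G$ itself. Let $\Gamma$ be a known undirected graph on $\{1,\ldots,M\}$ with maximal degree $\Delta\ge1$. Let $\G'(\Gamma,\kappa)$ be the class of covariances whose extra-diagonal terms vanish outside the edges of $\Gamma$ and whose correlation matrix has its eigenvalues in $[1/\kappa,\kappa]$.

\begin{theorem}\label{sparse}
Theorem \ref{upper} holds on $\G'(\Gamma,\kappa)$ with $\eta=C\Delta^2\sqrt{\log(2M/\eps)/N}$.
\end{theorem}

This class contains the diagonal matrices. For bounded $\Delta$, the covariance is therefore asymptotically free if and only if $N/\log M\to\infty$.

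The decorrelating property of wavelets gives correlations that decay rather than vanish. In the spirit of the almost diagonal matrices of \citet{FJ90}, define for $\lambda=(j,k)$ and $\lambda'=(j',k')$
\[
\omega(\lambda,\lambda')=2^{|j-j'|}\Big(1+2^{\min(j,j')}\,\mathrm{dist}(2^{-j}k,2^{-j'}k')\Big).
\]
The distance is taken modulo $1$, and the scaling coefficient is placed at $(0,0)$.

\begin{corollary}\label{decay}
Fix $\kappa$, $B$, $\gamma>3$ and $a>2/(\gamma-3)$. Consider the covariances whose correlation matrix $R$ has its eigenvalues in $[1/\kappa,\kappa]$ and satisfies $|R_{\lambda\lambda'}|\le B\,\omega(\lambda,\lambda')^{-\gamma}$. If $M\to\infty$ and $N\ge M^a$, the covariance is asymptotically free on this class.
\end{corollary}

We do not claim that the power of $\Delta$ in Theorem \ref{sparse} or the exponent in Corollary \ref{decay} is optimal. All our results use the Gaussianity of the noise and a known neighbourhood structure. The constants are large, and the construction has not been assessed numerically.

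\section{Appendix}

\subsection{Proof of Theorem \ref{lower}}

We use a problem in which the statistician first chooses a contrast and then estimates it. Let $\U$ be a finite set. For $u\in\U$, let $G_u\in\G(P,\kappa)$ and let $C_u$ be an $M\times m$ matrix of rank $m$. Put $\Psi(\Sigma)=\Prob(\|\Sigma^{1/2}\xi\|^2>m)$ with $\xi\sim\N(0,I_m)$. We claim that attainability implies
\begin{equation}\label{contrast}
\inf_{\widehat u}\E\,\Psi\big(C_{\widehat u}^\top G_uC_{\widehat u}\big)\le\max_u\Psi\big((1+\eta)C_u^\top G_uC_u\big)+\eps .
\end{equation}
On the left, $u$ is uniform on $\U$ and $\widehat u$ is a statistic of $N-1$ independent $\N(0,G_u)$ vectors.

To see this, take $\Theta=\rset^M$, actions $(\widehat u,y)\in\U\times\rset^m$, and the loss $\mathbf 1\{N\|y-C_{\widehat u}^\top\beta\|^2>m\}$. The oracle can choose $\widehat u=u$ and apply $C_u^\top$ to its observation. So the rule in (\ref{attain}) has risk at most the right side of (\ref{contrast}), for all $\beta$ and $u$. Now draw $u$ uniformly and $\beta\sim\N(0,(xI-G_u)/N)$, with $x$ large. Then $d_\bullet\sim\N(0,xI/N)$ is independent of $u$ and of the residuals, so $\widehat u$ is a randomized function of the residuals. Given $u$ and the data, $\beta$ is Gaussian with covariance $(G_u-G_u^2/x)/N$. By Anderson's inequality, the conditional expected loss is at least $\Psi(C_{\widehat u}^\top(G_u-G_u^2/x)C_{\widehat u})$. Letting $x\to\infty$ proves (\ref{contrast}).

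Write $K_u$ for the Kullback divergence of $\N(0,G_u)$ from $\N(0,I)$. We shall use the implication
\begin{equation}\label{fano}
|\U|\ge2\quad\text{and}\quad N\max_uK_u\le\tfrac1{10}\log|\U|\qquad\Longrightarrow\qquad\Prob(\widehat u\ne u)\ge\tfrac14 .
\end{equation}
It follows from Fano's inequality if $|\U|\ge3$ and from Pinsker's inequality if $|\U|=2$. Below, $(e_k)$ is the canonical basis.

\paragraph{Part (a).} Take $m=1$. Then $\Psi$ is increasing, Lipschitz on $[1/2,\infty)$, and has derivative bounded below on $[1/2,2]$. Suppose that $C_u^\top G_uC_u=v\in[1/2,1]$ for all $u$, and that $C_{u'}^\top G_uC_{u'}\ge v+\gamma/4$ for $u'\ne u$, where $\gamma\le1$. If the hypothesis of (\ref{fano}) holds, then (\ref{contrast}) gives $\eta+\eps\ge c\gamma$. We build two such families.

First let $\U=\{1,\ldots,M\}$, $G_u=I-\gamma e_ue_u^\top$ and $C_u=e_u$. Here $K_u\le\gamma^2/2$ for $\gamma\le1/2$, so we may take $\gamma=\frac14\min\{1,\sqrt{\log M/N}\}$.

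Next suppose $\Delta\ge1$. Some index $k$ has $\Delta$ parents or $\Delta$ children. By the Varshamov--Gilbert bound, there is a set $\U$ of at least $e^{\Delta/8}$ unit vectors supported on these $\Delta$ indices, with pairwise inner products at most $1/2$. Let $G_u$ be the covariance of $\xi-\gamma\langle u,\xi\rangle e_k$ in the case of parents, and of $\xi-\gamma\xi_ku$ in the case of children. For $\gamma\le1/10$ we have $G_u\in\G(P,2)$. Its determinant is $1$ and its trace is $M+\gamma^2$, so $K_u=\gamma^2/2$. With $C_u=(e_k+u)/\sqrt2$,
\[
C_{u'}^\top G_uC_{u'}=1-\gamma\langle u,u'\rangle+r_{uu'},\qquad 0\le r_{uu'}\le r_{uu}=\gamma^2/2 .
\]
We may therefore take $\gamma=\frac1{10}\min\{1,\sqrt{\Delta/N}\}$. The two families together prove (a).

\paragraph{Part (b).} Use the first family with $1-\gamma=M^{-1/(5N)}$. Then $K_u\le-\frac12\log(1-\gamma)$ and (\ref{fano}) applies. Since $\Psi(v)\le v$, inequality (\ref{contrast}) gives
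\[
0.079\le\Psi(1)/4\le(1+\eta)M^{-1/(5N)}+1/20 ,
\]
which proves (b).

\paragraph{Part (c).} Group the coordinates into $m=M/2$ pairs. An element $u\in\{0,1\}^m$ designates one coordinate in each pair, and $C_u^\top$ extracts these coordinates. The matrix $G_u$ is diagonal, with variance $1$ on the designated coordinates and $1+\gamma$ on the others, where $\gamma=\frac12\max(M,N)^{-1/2}$. Changing one $u_i$ changes the law of the residuals by a Kullback divergence at most $N\gamma^2/2\le1/8$. By Pinsker's inequality, the proportion $w$ of wrong coordinates in $\widehat u$ has mean at least $3/8$.

Given $u$ and $\widehat u$, we have $\Psi(C_{\widehat u}^\top G_uC_{\widehat u})=\Prob((1+\gamma W)\|\xi\|^2>m)$, where $W\in[0,1]$ is the fraction of $\|\xi\|^2$ carried by the wrong coordinates. It has mean $w$ and is independent of $\|\xi\|^2$. By Stirling's formula, the density of $\|\xi\|^2/m$ is at least $c\sqrt m$ on $[(1+m^{-1/2})^{-1},1]$. So this probability is at least $\Psi(I)+c\sqrt m\,\gamma w/2$, and (\ref{contrast}) with $\eta=0$ gives (c).\hfill$\square$

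\subsection{Proof of Theorem \ref{upper}}

From now on $c$ and $C$ denote positive constants depending only on $\kappa$, unless stated otherwise, and $K=2\kappa$. Whenever a step of a construction cannot be carried out, its output is an arbitrary fixed value. We use three facts on Gaussian laws.

\begin{enumerate}
\item[(G1)] If $\zeta=\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F\le1/2$, then $n$-samples from $\N(\beta,\Sigma)$ and $\N(\beta,\Sigma_0)$ are within $\sqrt n\,\zeta/2$. This follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $x\ge-1/2$.
\item[(G2)] The smallest singular value of a standard Gaussian $n\times d$ matrix, $d\le n$, is at least $\sqrt n-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ \citep{DS01}.
\item[(G3)] Let $\Xi$ be an $M\times M$ matrix with independent standard Gaussian entries on a fixed pattern and zeros elsewhere. If the pattern has at most $d$ positions in each row and column, then $\E\|\Xi\|\le C(\sqrt d+\sqrt{\log M})$ \citep[Theorem 3.1]{BvH16}. By Gaussian concentration, $\|\Xi\|\le\E\|\Xi\|+x$ with probability at least $1-e^{-x^2/2}$.
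\end{enumerate}

Let $\varsigma\in\{-1,1\}$. A random pair $(A^*,V^*)$ is an \emph{exact correction} of $G$, of sign $\varsigma$ and size $\eta$, if
\[
0\preceq\varsigma(A^*-G)\preceq\eta G\quad\text{almost surely},\qquad V^*\mid A^*\sim\N\big(0,\varsigma(A^*-G)\big).
\]
The negative sign is needed only for Theorem \ref{sparse}.

\begin{proposition}\label{core}
Let $M\ge1$ be any integer, $0<\eps\le1/2$, $\ell=\log(2M/\eps)$ and $D=\Delta+\ell$. Suppose that $\eta:=C\sqrt{D/n}\le1$, with $C$ large enough. For either sign, there is a statistic $(A,V)$ of $n$ independent $\N(0,G)$ vectors which, for every $G\in\G(P,\kappa)$, is within $\eps$ of an exact correction of $G$ of size $\eta$.
\end{proposition}

We first deduce the theorem. Apply the proposition to the residuals with $\varsigma=1$, and define $(S,Z)$ by (\ref{ZS}). Since $d_\bullet$ is independent of the residuals, (i) follows.

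For (ii), enumerate the positive definite matrices $S'$ with rational entries. For each of them choose a rule $\delta_{S'}$ with maximal risk at most $\R(S')+\eps$. Given $(S,Z)$, take the first $S'$ with $S\preceq S'\preceq(1+\eta)S$, add to $Z$ an independent $\N(0,S'-S)$ vector, and apply $\delta_{S'}$. For the pair $(S^*,Z^*)$, the input of $\delta_{S'}$ has conditional law $\N(\beta,S')$, and $S'\preceq(1+3\eta)G/N$. Hence the risk with $(S,Z)$ is at most $\R((1+3\eta)G/N)+2\eps$.

The proposition rests on three lemmas. The first solves an inversion problem with a signed kernel and then discards its negative part, a strategy used for location models by \citet{LBP24}.

\begin{lemma}\label{scalar}
There is a statistic $\widehat\psi$ of $2m$ independent $\N(0,\sigma^2)$ variables which is within $3e^{-m}$ of $\N(1/\sigma,\,4096K/m)$ whenever $\sigma^2\ge1/K$.
\end{lemma}

\begin{proof}
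Let $x,x'$ be two of the variables and let $g$ be an independent standard Gaussian. The variable $g\sqrt{x^2+x'^2}$ has characteristic function $(1+\sigma^2u^2)^{-1}$, so its absolute value is exponential with mean $\sigma$. We thus obtain the first $m$ gaps of a Poisson process of rate $1/\sigma$. Let $\Pi$ be its number of points in $[0,t]$, where $t=m/(16\sqrt K)$. We observe $\min(\Pi,m)$, and $\Pi$ is Poisson with mean $\lambda=t/\sigma\le m/16$. Write $p_i=\Prob(\Pi=i)$.

Let $\phi$ be the standard Gaussian density and let $\mathrm{He}_i$ be the Hermite polynomials, defined by $\sum_i\mathrm{He}_i(x)u^i/i!=e^{xu-u^2/2}$. With $r=4\sqrt m$, put
\[
h_i(y)=r^{-i}\,\mathrm{He}_i(r+y)\,\phi(y).
\]
The generating function gives
\begin{equation}\label{hermite}
\int h_i=1,\qquad\sum_{i\ge0}p_ih_i(y)=\phi(y-\lambda/r).
\end{equation}
If $\Pi<m$, draw $y$ from the density proportional to the positive part $h_\Pi^+$. Otherwise draw it from $\phi$. Set $\widehat\psi=ry/t$. Since $r^2/t^2=4096K/m$, it suffices to show that $y$ is within $3e^{-m}$ of $\N(\lambda/r,1)$. By (\ref{hermite}), the $L^1$ distance between the two densities is at most
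\begin{equation}\label{L1}
2\sum_{i<m}p_i\int h_i^-+\sum_{i\ge m}p_i(1+\|h_i\|_1).
\end{equation}

The zeros of $\mathrm{He}_i$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{i-1}$. They are symmetric about $0$ and lie in $[-2\sqrt i,2\sqrt i]$. Hence $\mathrm{He}_i(x)\ge0$ for $x\ge2\sqrt i$, and $|\mathrm{He}_i(x)|\le\max(|x|,2\sqrt i)^i$ for all $x$.

Let $i<m$, so that $2\sqrt i\le r/2$. Then $h_i(y)\ge0$ for $y\ge-r/2$. For $y<-r/2$ we have $|r+y|\le|y|$, and therefore
\[
|h_i(y)|\le(|y|/r)^i\phi(y)\le e^{iy^2/r^2}\phi(y)\le e^{y^2/16}\phi(y).
\]
Integrating over $y<-2\sqrt m$ gives $\int h_i^-\le e^{-m}$.

Let $i\ge m$. Since $(\E|g|^i)^{1/i}\le\sqrt i$, Minkowski's inequality gives $\|h_i\|_1\le(1+3\sqrt i/r)^i\le(2i/m)^i$. Also $p_i\le(e\lambda/i)^i\le(em/(16i))^i$. So the $i$th term of the second sum in (\ref{L1}) is at most $2(e/8)^i\le2e^{-i}$. Altogether (\ref{L1}) is at most $6e^{-m}$.
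\end{proof}

Let $\mathcal T$ be the space of matrices whose $k$th row is supported on $P_k\cup\{k\}$ for each $k$, with the Frobenius norm. Let $\Xi$ be a standard Gaussian element of $\mathcal T$. The matrix $T$ belongs to $\mathcal T$. Its $k$th row, restricted to $P_k\cup\{k\}$, is $u_k/\sigma_k$, where $u_k=(-b_k,1)$ and $b_k=(b_{kl})_{l\in P_k}$.

\begin{lemma}\label{chol}
Let $n\ge16(\Delta+1)$. There are a known $\tau$, with $c/n\le\tau^2\le C/n$, and a statistic of $n$ independent copies of (\ref{ar}) which is within $CMe^{-cn}$ of $T+\tau\Xi$ whenever $K^{-1}I\preceq G\preceq KI$.
\end{lemma}

\begin{proof}
We have $\|u_k\|^2/K\le\sigma_k^2\le G_{kk}\le K$. Thus $\sigma_k^2\in[1/K,K]$ and $\|u_k\|\le K$.

We build the rows in the order $k=1,\ldots,M$. At step $k$, condition on the first $k-1$ coordinates of the sample and on all randomization used so far. Let $\mathbf X$ be the $n\times|P_k|$ matrix of the parent coordinates and let $W=(\mathbf X^\top\mathbf X)^{-1}$. By (G2), $W\preceq(4K/n)I$ except with probability $e^{-n/32}$. Assume that this holds.

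The $k$th coordinates follow a Gaussian linear model with design $\mathbf X$. It yields the least squares estimate $\widehat b\sim\N(b_k,\sigma_k^2W)$ and, independently, $n-|P_k|$ independent $\N(0,\sigma_k^2)$ variables. Apply Lemma \ref{scalar} to these with $m=\lfloor n/4\rfloor$. At a cost $3e^{-m}$, we may suppose that $\widehat\psi\sim\N(1/\sigma_k,\tau_0^2)$, independently of $\widehat b$, where $\tau_0^2=4096K/m$.

Put $\widehat u=(-\widehat b,1)$. Then $\|\widehat u\|\le2K$ except with probability $\Prob(\chi^2_\Delta>n/4)\le e^{-n/32}$. On that event, draw
\[
y=\widehat\psi\,\widehat u+\N\big(0,\tau_0^2(4K^2I-\widehat u\widehat u^\top)\big),\qquad\text{so that}\qquad y\mid\widehat u\sim\N(\widehat u/\sigma_k,\,4K^2\tau_0^2I).
\]
At a further cost $e^{-n/32}$, we may suppose that this conditional law holds for every $\widehat u$. Now $\widehat u/\sigma_k$ is Gaussian with mean $u_k/\sigma_k$ and with the \emph{known} covariance $W\oplus0$. Adding to $y$ an independent $\N(0,(4K/n)I-W\oplus0)$ vector gives the law
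\[
\N(u_k/\sigma_k,\tau^2I),\qquad\tau^2=4K^2\tau_0^2+4K/n .
\]
This law does not depend on the conditioning. Coupling the rows one after another and adding the $M$ errors proves the lemma.
\end{proof}

The third lemma iterates the splitting of a Gaussian vector of known covariance \citep{BBH18,RY23}. The same principle underlies the adaptive composition of Gaussian mechanisms in differential privacy \citep{ST22}.

\begin{lemma}\label{query}
Consider a procedure with a fixed number of rounds. At round $i$ it chooses a matrix $F_i$, depending on its own randomness and on earlier answers, and receives $F_it+\xi_i$, where $\xi_i$ is a new standard Gaussian vector. The procedure can be simulated from one observation of $\N(t,\tau^2I)$, with $\tau$ known and $t$ unknown. The total variation error is at most the probability, under the original procedure, that $\|\sum_iF_i^\top F_i\|\ge\tau^{-2}$.
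\end{lemma}

\begin{proof}
Before round $i$, the simulator holds a vector whose law given the past is $\N(t,\I^{-1})$, where $\I=\tau^{-2}I-\sum_{h<i}F_h^\top F_h$. It stops if $\I'=\I-F_i^\top F_i$ is not positive definite. Otherwise, consider independent vectors $y\sim\N(F_it,I)$ and $t'\sim\N(t,\I'^{-1})$. The statistic $\I^{-1}(F_i^\top y+\I't')$ is sufficient for $t$ and has law $\N(t,\I^{-1})$. The simulator draws $(y,t')$ from its conditional law given that this statistic equals the vector held. This conditional law is free of $t$. The simulator answers $y$ and keeps $t'$, which preserves the induction hypothesis. The simulated and original runs can thus be coupled to agree until the simulator stops. Since the partial sums increase, it stops only on the stated event.
\end{proof}

\paragraph{Proof of Proposition \ref{core}.}
A mixture of exact corrections of $G$, with a given sign and size, is again one. We may therefore condition on preliminary estimates, replacing the output by $(G,0)$ in the comparison pair when they are bad. We shall incur five errors, each at most $\eps/5$. The hypothesis $\eta\le1$ lets us assume that $n/D$ exceeds any prescribed constant.

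\emph{Step 1: normalization.} Use half of the vectors to estimate the variances $G_{kk}$. Except with probability $2Me^{-cn}\le\eps/5$, all estimates are correct within a factor $2$. Divide each coordinate of the other vectors by its estimated standard deviation. This preserves the form (\ref{ar}), and exact corrections are carried back by the inverse scaling. So we may assume that $K^{-1}I\preceq G\preceq KI$.

\emph{Step 2: the matrix $A$.} By Lemma \ref{chol}, at a cost $\eps/5$ we observe $T$ in white noise. Adding and subtracting an independent copy of that noise gives two independent matrices $T_0,T_1$, each distributed as $T+\tau\Xi$, with a new known $\tau^2\le C/n$. By (G3), $\|T_0-T\|\le C\tau\sqrt D$ except with probability $\eps/5$. We condition on such a $T_0$.

The singular values of $T$ lie in $[K^{-1/2},K^{1/2}]$. Hence $\|T_0^{-1}\|\le2\sqrt K$, and $Q=TT_0^{-1}$ satisfies $\|Q-I\|\le C\tau\sqrt D\le1$. Put
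\[
\rho=C_1\tau\sqrt D,\qquad H=(Q^\top Q-I)/\rho .
\]
The constant $C_1$ is fixed in Step 5 and is large enough that $\|H\|\le1/2$. We then take $n/D$ so large that $\rho\le1/100$. We have $G=T_0^{-1}(I+\rho H)^{-1}T_0^{-\top}$. Define
\[
A=(1+25\varsigma\rho)\,T_0^{-1}T_0^{-\top},\qquad f(x)=25+\frac{\varsigma x}{1+\rho x}.
\]
Then
\begin{equation}\label{AG}
\varsigma(A-G)=\rho\,T_0^{-1}f(H)\,T_0^{-\top}.
\end{equation}
On $[-1/2,1/2]$ we have $f(x)\ge24$ and $(1+\rho x)f(x)\le26$. Thus $0\preceq\varsigma(A-G)\preceq26\rho\,G\preceq\eta G$. It remains to compute from $T_1$ a vector $v_0$ within $2\eps/5$ of $\N(0,f(H))$. By (\ref{AG}), we can then take $V=\sqrt\rho\,T_0^{-1}v_0$.

\emph{Step 3: a power series.} Sampling a Gaussian vector through a polynomial in a matrix is classical \citep[see][]{CS14}, and compensating for evaluation noise by injecting less noise is used in stochastic gradient samplers \citep{CFG14}. Here the evaluation noise itself has an unknown covariance, so we compensate for it inside the series. Let $m=\lceil5\ell\rceil$, $\nu_j=(j+1)^{-2}$, and
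\[
r(x)=(2+\rho x)\sum_{j<m}\nu_j^2x^{2j}.
\]
For a power series $h=\sum h_jx^j$, set $\|h\|_*=\sum(j+1)^2|h_j|$. This norm is submultiplicative because $i+j+1\le(i+1)(j+1)$. We have
\[
\|f-25\|_*\le4.1,\qquad\|r\|_*\le2.04\sum_{j\ge0}\frac{(2j+1)^2}{(j+1)^4}\le13.5 .
\]
So $h=(f-r-25)/25$ has $\|h\|_*<1$. The absolute values of the Taylor coefficients of $\sqrt{1+z}$ sum to $2$. Hence $\varphi=5\sqrt{1+h}=\sum c_jx^j$ is a series with known real coefficients such that
\begin{equation}\label{series}
\varphi^2+r=f,\qquad\sum_{j\ge0}|c_j|/\nu_j\le10 .
\end{equation}

\emph{Step 4: the recursion.} Let $g,\xi_j,\xi_j'$ be independent standard Gaussian vectors in $\rset^M$. Start from $v_m=0$ and, for $j=m-1,\ldots,0$, put
\begin{equation}\label{horner}
\begin{aligned}
w_j&=T\,T_0^{-1}v_{j+1}+\rho\nu_j\xi_j,\\
w_j'&=T_0^{-\top}T^\top w_j+\rho\nu_j\xi_j',\\
v_j&=(w_j'-v_{j+1})/\rho+c_jg .
\end{aligned}
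\end{equation}
After division by $\rho\nu_j$, the first two lines are linear queries on $T\in\mathcal T$ in the sense of Lemma \ref{query}. The third line uses only known quantities. Combining the lines,
\begin{equation}\label{rec}
v_j=Hv_{j+1}+\nu_j\zeta_j+c_jg,\qquad\zeta_j=Q^\top\xi_j+\xi_j'\sim\N(0,2I+\rho H).
\end{equation}
Therefore $v_0=\sum_{j<m}H^j(\nu_j\zeta_j+c_jg)$. It is centered Gaussian with covariance $\varphi_m(H)^2+r(H)$, where $\varphi_m=\sum_{j<m}c_jx^j$. On $[-1/2,1/2]$, (\ref{series}) gives
\[
|\varphi_m^2+r-f|=|\varphi_m^2-\varphi^2|\le200\cdot2^{-m}\le9\cdot2^{-m}f .
\]
By (G1), $v_0$ is within $\frac92\sqrt M\,2^{-m}\le\eps/5$ of $\N(0,f(H))$.

\emph{Step 5: simulation from $T_1$.} Put $y_j=T_0^{-1}v_{j+1}/\nu_j$ and $z_j=w_j/\nu_j$. For the queries (\ref{horner}), the matrix $\sum_iF_i^\top F_i$ of Lemma \ref{query} represents the quadratic form
\[
B\in\mathcal T\ \longmapsto\ \rho^{-2}\sum_{j<m}\big(\|By_j\|^2+\|T_0^{-\top}B^\top z_j\|^2\big).
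\]
For a set $\Lambda$ of indices, let $y_\Lambda$ be the $|\Lambda|\times m$ matrix whose columns are the restrictions of the $y_j$ to $\Lambda$, and define $z_\Lambda$ likewise. Treat the first term row by row and the second column by column. This shows that
\begin{equation}\label{info}
\Big\|\sum_iF_i^\top F_i\Big\|\le\rho^{-2}\Big(\max_\Lambda\|y_\Lambda\|^2+4K\max_\Lambda\|z_\Lambda\|^2\Big),
\end{equation}
where $\Lambda$ runs over the $2M$ row and column supports of $\mathcal T$. Each has at most $\Delta+1$ elements.

By (\ref{rec}), the vectors $\widetilde v_j=v_j/\nu_j$ satisfy
\[
\widetilde v_j=(\nu_{j+1}/\nu_j)H\widetilde v_{j+1}+\zeta_j+(c_j/\nu_j)g .
\]
Stack them into a single vector of $\rset^{Mm}$. The relation reads $\widetilde v=\mathcal S\widetilde v+\chi$, where $\|\mathcal S\|\le1/2$ and $\chi$ is centered Gaussian. By (\ref{series}), the covariance of $\chi$ is at most $(3+100)I$, so that of $\widetilde v$ is at most $412I$. Now
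\[
y_j=(\nu_{j+1}/\nu_j)T_0^{-1}\widetilde v_{j+1},\qquad z_j=(\nu_{j+1}/\nu_j)Q\widetilde v_{j+1}+\xi_j .
\]
Hence each of the stacked vectors $(y_j)_j$ and $(z_j)_j$ is centered Gaussian with covariance at most $C_2^2I$, where $C_2$ does not depend on $C_1$.

For unit vectors $a,a'$, the variable $a^\top y_\Lambda a'$ therefore has variance at most $C_2^2$. Using $1/4$-nets of the two unit spheres,
\[
\Prob(\|y_\Lambda\|>2C_2x)\le9^{\Delta+1+m}e^{-x^2/2},
\]
and the same holds for $z_\Lambda$. Take $x=C\sqrt D$ and sum over $\Lambda$. Except with probability $\eps/5$, the right side of (\ref{info}) is at most $C_3D/\rho^2=C_3C_1^{-2}\tau^{-2}$, where $C_3$ does not depend on $C_1$. We choose $C_1^2>C_3$. By Lemma \ref{query}, the recursion (\ref{horner}) can then be simulated from $T_1$ with error at most $\eps/5$. This proves the proposition, and with it Theorem \ref{upper}.\hfill$\square$

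\subsection{Proof of Corollary \ref{besov}}

The class $\F$ lies in the $L^2$ ball of radius $C_0L$, with $C_0=C_0(s,p)$. Projecting an estimator onto this ball does not increase its loss. So we may restrict actions to the ball, and the loss is bounded by $4C_0^2L^2$. Write $\R(S)$ for the minimax risk under this unnormalized loss. It has two properties.

First, $\R(a^2S)\le a^2\R(S)$ for $a\ge1$. Indeed $\F/a\subset\F$, so we can divide the observation by $a$, estimate $\mu/a$, and multiply by $a$.

Second, $\R(S)\ge L^2(2M)^{-2s-1}$ for every $S$. The span of the $2M$ wavelets of level $J+1$ contains a nonzero function $\mu_1$ that vanishes on the grid. Scale it to have Besov norm $L$. Comparing the $\ell^p$ and $\ell^2$ norms in dimension $2M$ gives $\|\mu_1\|_2\ge L(2M)^{-s-1/2}$. Since $\mu_1$ and $-\mu_1$ give the same observations, the bound follows.

Apply Theorem \ref{upper}(ii) with $\eps=(2M)^{-2s-1}/N$. Its hypothesis holds when $N\ge C(\Delta+\log M)$ with $C=C(s,\kappa)$ large. The resulting estimator has maximal risk at most
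\[
\R\big((1+3\eta)G/N\big)+8C_0^2L^2\eps\le\big(1+3\eta+8C_0^2/N\big)\,\R(G/N),
\]
and $\R(G/N)=\R_{N,M}(\F,G)$.\hfill$\square$

\subsection{Proof of Theorem \ref{sparse}}

Call \emph{cell} an edge or a single vertex of $\Gamma$. For a cell $e$, let $G^e$ be the matrix $G$ with all entries outside $e\times e$ set to zero. Then
\[
G=\sum_ew_eG^e,\qquad w_e=1\ \text{for an edge},\qquad w_{\{k\}}=1-\deg(k).
\]
Discard the cells of weight zero. Two cells conflict if they meet or are joined by an edge. Each cell conflicts with fewer than $2(\Delta+1)^2$ others. A greedy colouring thus gives $m\le4(\Delta+1)^2$ classes, such that class $i$ contains no conflict and all its weights have the same sign $\varsigma_i$.

Let $G_i=\sum|w_e|G^e$, the sum being over class $i$, so that $G=\sum_i\varsigma_iG_i$. On its support, $G_i$ is the covariance of a known rescaling of a subvector of a residual. It is block diagonal with blocks of size at most $2$, and its correlation matrix is a principal submatrix of that of $G$. So Proposition \ref{core} applies to $G_i$ with degree at most $1$.

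Split the residuals into $m$ batches of equal size. Use batch $i$ to obtain $(A_i,V_i)$ within $\eps/m$ of an exact correction of $G_i$ of sign $\varsigma_i$, extended by zeros. Since $m\le4M^2$, its size is $\eta'\le C\Delta\sqrt{\log(2M/\eps)/N}$. Put $A=\sum_i\varsigma_iA_i$ and $V=\sum_iV_i$. For independent exact corrections, $V$ is conditionally centered Gaussian with covariance $\sum_i\varsigma_i(A_i-G_i)=A-G$. Moreover
\[
0\preceq A-G\preceq\eta'\sum_e|w_e|G^e\preceq3\Delta\eta'\,\diag(G)\preceq3\kappa\Delta\eta'\,G,
\]
where we used $G^e\preceq2\,\diag(G^e)$ for an edge. Hence $(A,V)$ is within $\eps$ of an exact correction of $G$ of positive sign and size $3\kappa\Delta\eta'$. Parts (i) and (ii) follow as for Theorem \ref{upper}.\hfill$\square$

\subsection{Proof of Corollary \ref{decay}}

Here constants may also depend on $B$ and $\gamma$. Fix $\lambda$ and $x\ge1$. The inequality $\omega(\lambda,\lambda')\le x$ allows at most $2\log_2x+1$ levels $j'$, and at most $2x+1$ positions in each. So the graph $\Gamma$ joining such pairs has degree $\Delta\le Cx\log(2x)$.

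Let $G'$ and $R'$ be obtained from $G$ and $R$ by deleting the extra-diagonal terms outside $\Gamma$. Summing over dyadic ranges of $\omega$ gives
\[
\|R-R'\|_F^2\le CMx^{1-2\gamma}\log(2x).
\]
Choose $x=(MN)^{1/(2\gamma-2)}$. Then $N\|R-R'\|_F^2\le C\log(2x)/x\to0$. For large $M$ we thus have $G'\in\G'(\Gamma,2\kappa)$, and
\[
\zeta=\|G'^{-1/2}GG'^{-1/2}-I\|_F\le2\kappa\|R-R'\|_F
\]
satisfies $\sqrt N\zeta\to0$ uniformly over the class. In particular $G'\preceq(1+2\zeta)G$.

Take the rule given by Theorem \ref{sparse} on $\G'(\Gamma,2\kappa)$, with $\eps=1/N$. By (G1), its maximal risk under $G$ is at most
\[
\R\big((1+3\eta)(1+2\zeta)G/N\big)+2/N+\sqrt N\zeta/2 .
\]
Finally $\eta^2\le C(MN)^{2/(\gamma-1)}\log^5(MN)/N$. This tends to zero because $M\le N^{1/a}$ and $2(1+1/a)<\gamma-1$.\hfill$\square$

\end{document}
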